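# HEREDITARY ALTERNATIVE THEOREMS, CONCAVE DENOMINATORS AND APPLICATIONS TO MATHEMATICAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an open convex set $K$ in a real vector space of dimension at least three, we consider classes of continuous functions on $K$ with two properties: any two members satisfy the Gordan alternative on every segment, for all right-hand sides, and every linear inequality can be expressed by a member in such a way that Lagrange multipliers exist. We prove that each such class determines a positive concave function $\rho$, unique up to a factor, such that all its members are convex along every line in the parameter
$$t=\int \rho^{-2}\,ds .$$
The maximal classes thus correspond exactly to the concave denominators of fractional programming. If every open half-space is the set where some member is negative, then $\rho$ is affine, and one Charnes–Cooper transformation makes the whole class convex. The classification fails in dimensions one and two, and it fails without the multiplier assumption. Applications to the zero duality gap and to sums of quasiconvex functions are given.

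**Key Words.** Theorem of the alternative, natural quasiconvexity, sums of quasiconvex functions, fractional programming, geodesic convexity.

## 1 Introduction and statement of the problem

Lagrange multipliers, duality and linear scalarization all rest on alternative theorems, and many generalizations of convexity were designed to keep such a theorem valid. For two real functions $f,g$ on a set $D$ and numbers $a,b$, the alternative says that exactly one of the following holds:
$$\exists\, x\in D:\quad f(x)<a,\ \ g(x)<b; \tag{1}$$
$$\exists\,(\alpha,\beta)\in\mathbb R^2_+\setminus\{0\}:\quad \alpha(f-a)+\beta(g-b)\ge0\ \text{ on } D. \tag{2}$$

For convex functions this is a theorem of Fan, Glicksberg and Hoffman [5]. It is *hereditary*, in the sense that it holds on every convex subset of the domain. Jeyakumar, Oettli and Natividad [9] extended it to $*$-quasiconvex mappings, all of whose nonnegative scalarizations are quasiconvex, and Tanaka [16] treated naturally quasiconvex mappings. Flores-Bazán, Hadjisavvas and Vera [8] showed that these two notions agree. They also showed that, under a semicontinuity assumption, the image of such a mapping plus the ordering cone is convex.

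For one fixed system, necessary and sufficient conditions for the alternative are known: pointedness of a cone generated by the image [8], or infsup-convexity [14]. These conditions do not identify the functions that satisfy them. We ask which classes of functions can take the place of the convex functions.

Let $K$ be an open convex subset of a real vector space $X$, and let $\mathcal L$ be the set of nonconstant affine functions vanishing somewhere on $K$. For a set $\mathcal C$ of continuous functions on $K$, consider the following conditions.

**(A)** For all $f,g\in\mathcal C$, all $a,b\in\mathbb R$ and every closed segment $D\subseteq K$, either (1) or (2) holds.

**(R)** For every $\ell\in\mathcal L$ there is $g_\ell\in\mathcal C$ with $\{g_\ell\le0\}=K\cap\{\ell\le0\}$.

**(M)** The functions $g_\ell$ can be chosen so that, whenever $f\in\mathcal C$ and $x,z\in K$ satisfy $\ell(x)=0<\ell(z)$, there is $\lambda\ge0$ with $f+\lambda g_\ell\ge f(x)$ on $[x,z]$.

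Condition (R) says that linear constraints can be written within the class. Condition (M) asks for a Lagrange multiplier in the simplest problem with such a constraint, one on a segment with a single feasible point. No convexity, differentiability or closure under sums is assumed.

Our main result is that, when $\dim X\ge3$, the maximal classes satisfying (A), (R) and (M) correspond bijectively to the positive concave functions $\rho$ on $K$, taken up to a factor. The class $\mathcal C_\rho$ attached to $\rho$ consists of the functions $f$ such that
$$(u-f)\rho\ \text{ is concave on the convex set }\{f<u\},\qquad\forall\,u\in\mathbb R. \tag{3}$$
It contains the ratios $h/\rho$, with $h\ge0$ convex, that are studied in fractional programming [1, 15]. It also includes geodesic convexity in hyperbolic space as a special case.

The problem is closely tied to the question of when sums of quasiconvex functions are quasiconvex. Crouzeix [2] showed that a function which stays quasiconvex under all linear perturbations is convex. Debreu and Koopmans [4], and Crouzeix and Lindberg [3], treated sums of functions of separate variables. Quah and Strulovici [12] gave a pairwise criterion for the corresponding single crossing property in one variable, and further sufficient conditions appear in [7]. The results of [2, 3, 4] use perturbations of a prescribed form. Here only one sublevel set of each $g_\ell$ is prescribed, and the denominator has to be constructed.

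Section 2 describes the classes $\mathcal C_\rho$, and Section 3 proves the classification. Section 4 shows what remains true on each line, and that the classification holds exactly in dimension at least three. Section 5 contains applications.

## 2 Notation and preliminary results

The space $X\neq\{0\}$ may have infinite dimension and carries no topology. A convex set is *open* if it meets every line in an open interval, and *relatively open* if it is open in its affine hull. Finite-dimensional sections of an open convex set are open in the usual sense. *Continuous* means continuous on every segment. We write $x_\theta=(1-\theta)x_0+\theta x_1$, $r_+=\max\{r,0\}$ and
$$D^+g(x;\nu)=\limsup_{y\downarrow0}\frac{g(x+y\nu)-g(x)}{y}.$$
When the limit exists it is denoted by $g'(x;\nu)$.

**Definition 2.1** Let $\rho$ be positive and concave on a relatively open convex set $T$. A function $f:T\to\mathbb R$ is *$\rho$-convex* if
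$$(u-f(x_\theta))\rho(x_\theta)\ \ge\ (1-\theta)(u-f(x_0))\rho(x_0)+\theta(u-f(x_1))\rho(x_1) \tag{4}$$
for all $x_0,x_1\in T$, $\theta\in\,]0,1[$ and $u>\max\{f(x_0),f(x_1)\}$.

This restates (3), so for $T=K$ these functions form $\mathcal C_\rho$.

**Proposition 2.2** *Let $\rho$ and $T$ be as above.*

*(a) A function is $\rho$-convex if and only if, on every line $s\mapsto x+sv$, it is a convex function of $t(s)=\int\rho(x+sv)^{-2}ds$.*

*(b) The $\rho$-convex functions form a convex cone of quasiconvex functions that are Lipschitz on closed segments. This cone contains $h/\rho$ for every convex $h\ge0$.*

*(c) If $\rho$ is affine, then $f$ is $\rho$-convex if and only if $\rho f$ is convex.*

**Proof.** (a): We work on an open interval and put $\varphi=(u-f)\rho$. Under either condition, $f$ is quasiconvex and locally Lipschitz, and $f'$ has locally bounded variation. Indeed, under the first condition $f=u-\varphi/\rho$ locally, with $\varphi$ concave. The second condition says that $\rho^2f'$ is nondecreasing. Differentiating $\rho\varphi'-\varphi\rho'=-\rho^2f'$ gives the identity of measures
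$$\rho\,\varphi''=\varphi\,\rho''-(\rho^2f')'. \tag{5}$$

If $(\rho^2f')'\ge0$, then $\varphi''\le0$ on the interval $\{f<u\}$, which gives (4).

Conversely, assume (4), and fix a point $s$ and $\eta>0$. For $u=f(s)+\eta$ we have $0<u-f<2\eta$ near $s$. Hence (5) gives $(\rho^2f')'\ge2\eta\rho\rho''$ near $s$. As $s$ is arbitrary, this holds on the whole interval, and we let $\eta\downarrow0$.

(b): The first statement follows from (a). The second holds because $u\rho-h$ is concave for $u>0$.

(c): The terms containing $u$ cancel in (4). $\square$

**Remark 2.3** The parameter $t$ is classical. It is the affine parameter of the geodesics of the centro-affine hypersurface $\{(x,1)/\rho(x)\}$; see [11].

For $\rho(x)=\sqrt{1-|x|^2}$ on the Euclidean unit ball, $t$ is proportional on each line to arc length in the Klein model. Then $\mathcal C_\rho$ consists of the geodesically convex functions on hyperbolic space. One of them is $f(x)=\operatorname{artanh}|x|$. It is not of the form $c+h/\rho$ with $h\ge0$ convex, since $(f-c)\rho$ tends to $0$ at the boundary. So $\mathcal C_\rho$ can be larger than the class of ratios plus constants.

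The next lemma is a form of a theorem of Morse [10] on Dini derivatives. We include a proof.

**Lemma 2.4** *If $H$ is continuous and strictly increasing on $[0,b]$, then $0<D^+H(s;1)<\infty$ for some $s\in\,]0,b[$.*

**Proof.** Choose $\kappa>0$ so that $k(y)=H(y)-\kappa y$ satisfies $k(0)>k(b)$. If $k$ is nonincreasing on some subinterval, then $H$ is Lipschitz there and has a positive derivative at some point. Assume this is not the case.

For $c\in\,]k(b),k(0)[$ let $s(c)$ be the largest solution of $k=c$. Then $k<c$ on $]s(c),b]$, so $D^+H(s(c);1)\le\kappa$. The function $s$ is strictly decreasing and left-continuous. It is continuous on no interval, since $k$ would decrease on the image of that interval. Thus every interval contains infinitely many jumps of $s$, and hence arbitrarily small ones.

Suppose that the jump at $c_0$ is smaller than $1/j$, and put $y=s(c_0)$. For all $c>c_0$ close to $c_0$,
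$$0<y-s(c)<1/j,\qquad H(y)-H(s(c))\ge\tfrac\kappa2\,(y-s(c)),$$
because $H(y)-H(s(c))=\kappa(y-s(c))-(c-c_0)$. So, for each $j$, the set of $c$ admitting such a $y$ has dense interior. By Baire's theorem some $c$ belongs to all these sets, and then $D^+H(s(c);1)\ge\kappa/2$. $\square$

## 3 The classification in spaces of dimension at least three

Our main result is the following.

**Theorem 3.1** *Let $\dim X\ge3$, and let $\mathcal C$ be a set of continuous functions on $K$ satisfying (A), (R) and (M). Then:*

*(a) there is a positive concave function $\rho$ on $K$, unique up to a constant factor, such that $\mathcal C\subseteq\mathcal C_\rho$;*

*(b) a continuous function $f$ belongs to $\mathcal C_\rho$ if and only if $\mathcal C\cup\{f\}$ satisfies (A).*

*Conversely, for every positive concave $\rho$ on $K$, the class $\mathcal C_\rho$ satisfies (A), (R) and (M), with $g_\ell=\ell_+/\rho$.*

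We first show that $*$-quasiconvexity is necessary for a hereditary alternative. Note that (R) implies that $\mathcal C$ separates the points of $K$.

**Proposition 3.2** *Let $\mathcal C$ be a set of continuous functions separating the points of $K$. Then (A) is equivalent to*

**(Q)** *$\alpha f+\beta g$ is quasiconvex for all $f,g\in\mathcal C$ and $\alpha,\beta\ge0$.*

**Proof.** Under (Q), the set $(f,g)(D)+\mathbb R^2_+$ is convex for every convex $D$, by Proposition 3.9 and Corollary 3.11 of [8]. Separation gives (A).

Assume (A). For $f,g\in\mathcal C$ and $x,y\in K$ there is $z\in[x,y]$ with
$$f(z)\le\tfrac12(f(x)+f(y)),\qquad g(z)\le\tfrac12(g(x)+g(y)). \tag{6}$$
Indeed, (2) fails on $[x,y]$ whenever $a$ and $b$ exceed these averages, and the segment is compact.

Suppose that $f\in\mathcal C$ is not quasiconvex. By continuity there is a segment, which we identify with $[0,1]$, such that $f(0)=f(1)=c$ and $f>c$ on $]0,1[$. After reversing it if necessary, choose $g\in\mathcal C$ with $g(0)<g(1)$. For small $\eta>0$ let $x_\eta$ be the last point of $[0,\frac12]$ where $f=c+\eta$. Then $f\ge c+\eta$ on $[x_\eta,\frac12]$, and $x_\eta\to0$ as $\eta\downarrow0$. The point $z_\eta$ given by (6) on $[x_\eta,1]$ satisfies $f(z_\eta)\le c+\eta/2$, so $z_\eta\to1$. The second inequality of (6) now gives $g(1)\le g(0)$, a contradiction.

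Thus all members are quasiconvex. Suppose that $F=\alpha f+\beta g$, with $\alpha,\beta>0$, is not. Take a segment with $F(x)=F(y)=c$ and $F>c$ on $]x,y[$. The point $z$ of (6) must be an endpoint, and this forces $f(x)=f(y)$ and $g(x)=g(y)$. Quasiconvexity of $f$ and $g$ then gives $F\le c$ on $[x,y]$, a contradiction. $\square$

The denominator will be the reciprocal of the rate at which $g_\ell$ grows away from its zero hyperplane.

**Lemma 3.3** *Let $T\subseteq K$ be convex and relatively open, let $\nu\in X$, and let $g$ be quasiconvex on $K$ with $g=0$ on $T$. Assume that $w=D^+g(\cdot\,;\nu)$ is nonnegative on $T$, and that $0<w(x^*)<\infty$ at one point $x^*\in T$.*

*Then $\sigma=1/w$ is finite, positive and concave on $T$. Moreover, if $f$ is continuous on $K$ and $g+\varepsilon f$ is quasiconvex for all $\varepsilon>0$, then $f$ is $\sigma$-convex on $T$.*

**Proof.** At first $\sigma$ takes values in $[0,\infty]$. Fix $x_0,x_1,\theta,u$ as in (4), and put $u_i=u-f(x_i)>0$. Choose $r_i\in\,]0,\sigma(x_i)[$, or $r_i=0$ if $\sigma(x_i)=0$. For small $\varepsilon>0$, the points $z_i=x_i+\varepsilon u_ir_i\nu$ satisfy $g(z_i)\le\varepsilon u_i$. Hence
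$$(g+\varepsilon f)(z_i)\le\varepsilon(u+o(1)),\qquad i=0,1.$$
By quasiconvexity the same bound holds at $z_\theta=x_\theta+\varepsilon R\nu$, where $R=(1-\theta)u_0r_0+\theta u_1r_1$. That is,
$$g(x_\theta+\varepsilon R\nu)\le\varepsilon\,(u-f(x_\theta)+o(1)).$$
If $R>0$, we conclude that
$$R\,w(x_\theta)\le u-f(x_\theta). \tag{7}$$

Taking $f=0$ and $u=1$ gives $\sigma(x_\theta)\ge(1-\theta)\sigma(x_0)+\theta\sigma(x_1)$. Any $x\in T\setminus\{x^*\}$ is interior to a segment of $T$ with endpoint $x^*$, so $\sigma(x)>0$. Likewise $x^*$ is interior to a segment of $T$ with endpoint $x$, so $\sigma(x)<\infty$. For general $f$, letting $r_i\uparrow\sigma(x_i)$ in (7) gives (4) with $\sigma$ in place of $\rho$. $\square$

The next lemma will make the denominators of different planes compatible.

**Lemma 3.4** *Let $T$ be a relatively open convex set of dimension two, and let $\sigma$ be positive and concave on $T$. Let $g$ be $\sigma$-convex on $T$ and vanish on an open segment $I\subseteq T$. If $\nu$ is parallel to $T$ and $w=g'(\cdot\,;\nu)$, then $w\sigma$ is constant on $I$. If this constant is negative, then $\sigma$ is affine on $I$.*

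**Proof.** By Proposition 2.2(a), $w$ exists and is finite. Put $\psi=w\sigma$. Let $x_0,x_1\in I$, $y_0,y_1\ge0$ and $u>\max_i y_iw(x_i)$. Apply (4) to $g$ at the points $x_i+\varepsilon y_i\nu$ with level $\varepsilon u$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives
$$u\sigma(x_\theta)-y_\theta\psi(x_\theta)\ge(1-\theta)\big(u\sigma(x_0)-y_0\psi(x_0)\big)+\theta\big(u\sigma(x_1)-y_1\psi(x_1)\big). \tag{8}$$

Let $J\subset I$ be a closed segment. Since $g$ is quasiconvex, $w$ is bounded above on $J$ by the larger of its values at the endpoints. Hence (8) with $u=1$ shows that $\sigma(x)-y\psi(x)$ is concave on $J\times[0,\eta]$ for some $\eta>0$. In particular $\psi$ is continuous inside $J$.

After mollification in $x$, this concave function has Hessian determinant $-(\psi')^2$, which must be nonnegative. So every mollification of $\psi$ is constant, and therefore $\psi$ is constant on $I$.

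If $\psi<0$, take $u=-1$ and $y_0=y_1$ large in (8). This shows that $\sigma$ is convex on $I$, hence affine. $\square$

By a *cell* we mean the relative interior of a closed segment or triangle contained in $K$, of dimension less than $\dim X$. A *weight* on a relatively open convex set $T\subseteq K$ is a positive concave function $\sigma$ on $T$ such that all members of $\mathcal C$ are $\sigma$-convex on $T$.

**Proposition 3.5** *Let $\dim X\ge2$, and let $\mathcal C$ be a set of continuous functions satisfying (A), (R) and (M).*

*(a) Every cell has a weight.*

*(b) If $\ell\in\mathcal L$, $x\in K$ and $\ell(x)=0<\ell(x+\nu)$, then $g_\ell'(x;\nu)$ exists and lies in $]0,\infty[$.*

**Proof.** Condition (Q) holds by Proposition 3.2. We begin with a comparison on one line.

Let $\ell(x)=0$, $\ell(x+\nu)=1$ and $[x,x+b\nu]\subseteq K$, where $b>0$. For $s\in[0,b[$ put
$$H(y)=-g_{b-\ell}(x+y\nu),\qquad \gamma_s(y)=g_{\ell-s}(x+y\nu).$$
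By (R) and continuity, $H<0$ on $[0,b[$ and $H(b)=0$, while $\gamma_s(s)=0$ and $\gamma_s>0$ on $]s,b]$. We claim that there are $c,C>0$, depending on $s$, with
$$c\,(H(y)-H(s))\le\gamma_s(y)\le C\,(H(y)-H(s)),\qquad y\in[s,b]. \tag{9}$$

The left inequality is (M) for $f=g_{b-\ell}$; the multiplier is nonzero because $H(b)>H(s)$. For the right inequality, choose $C$ with $\gamma_s(b)\le-CH(s)$. The quasiconvex function $\gamma_s-CH$ is then no larger at $b$ than at $s$, so it is at most $-CH(s)$ on $[s,b]$. This proves (9). In particular, $H$ is strictly increasing.

(a): Given a cell $T$, choose $x\in T$, a vector $\nu$ not parallel to $T$, and $\ell\in\mathcal L$ with $\ell=0$ on $T$ and $\ell(x+\nu)=1$. For all small $b>0$ we have $T+[0,b]\nu\subseteq K$. By Lemma 2.4 and (9), there is $s\in\,]0,b[$ with
$$0<D^+g_{\ell-s}(x+s\nu;\nu)<\infty .$$
By Lemma 3.3, $T+s\nu$ has a weight.

We thus obtain $s_j\to0$ and weights on $T+s_j\nu$. Regard them as functions $\sigma_j$ on $T$, normalized by $\sigma_j(x)=1$. Concavity and positivity bound them above and away from zero at each point, uniformly in $j$. A subsequence therefore converges pointwise to a positive concave function $\sigma$ [13, Theorem 10.9]. Members of $\mathcal C$ are continuous in the direction $\nu$, so (4) passes to the limit and $\sigma$ is a weight.

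(b): We may assume $\ell(x+\nu)=1$. Apply (a) to an open segment containing $[x,x+b\nu]$. There $g_\ell$ and $-H$ are convex functions of a $C^1$ parameter with positive derivative, so both have finite one-sided derivatives at $x$. The right derivative of $H$ at $0$ is positive, because $H$ is concave in that parameter and $H(b)>H(0)$. Now use (9) with $s=0$. $\square$

**Proof of Theorem 3.1.** (a): In this proof a triangle means a two-dimensional cell. Since $K$ is open, any three points of $K$ lie in a triangle.

Fix distinct $p,q\in K$. We claim that $\sigma(p)/\sigma(q)$ is the same for all weights $\sigma$ on all triangles containing $p$ and $q$.

First let $T,T'$ be two such triangles in different planes, so that $I=T\cap T'$ is an open segment. Choose $\nu$ parallel to $T'$ but not to $I$. Then $\nu$ is not parallel to $T$, so some $\ell\in\mathcal L$ vanishes on $T$ and increases along $\nu$. Put $w=g_\ell'(\cdot\,;\nu)$ on $T$.

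By Proposition 3.5(b) and Lemma 3.3, $1/w$ is a weight on $T$. On the other hand, let $\sigma'$ be any weight on $T'$. Lemma 3.4, applied to the restriction of $g_\ell$ to $T'$, shows that $w\sigma'$ is constant on $I$. Hence all weights on $T'$ give the same ratio as the weight $1/w$ on $T$. Exchanging $T$ and $T'$ shows that all weights on $T$ give this ratio too.

Two triangles in the same plane can each be compared with a triangle in another plane through $p$ and $q$, since $\dim X\ge3$. This proves the claim.

Denote the common ratio by $r(p,q)$, and put $r(p,p)=1$. A weight on a triangle containing $p,q,z$ shows that $r(p,q)\,r(q,z)=r(p,z)$. Fix $p_0\in K$ and set $\rho(x)=r(x,p_0)$. On each triangle, every weight is a constant multiple of $\rho$. Hence $\rho$ is concave and $\mathcal C\subseteq\mathcal C_\rho$. Any other function with these properties restricts to a weight on each triangle, so it is a multiple of $\rho$.

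(b): If $f\in\mathcal C_\rho$, then $\mathcal C\cup\{f\}$ satisfies (Q) by Proposition 2.2(b), and hence (A). Conversely, if $\mathcal C\cup\{f\}$ satisfies (A), it satisfies (Q). On any triangle $T$, Lemma 3.3 shows that $f$ is $(1/w)$-convex, with $w$ as above. Since $1/w$ is a multiple of $\rho$ on $T$, we get $f\in\mathcal C_\rho$.

For the last statement, $\mathcal C_\rho$ contains each $\ell_+/\rho$ and satisfies (Q). So it satisfies (R) and (A). On a segment $[x,z]$ as in (M), every $f\in\mathcal C_\rho$ is Lipschitz and $\ell_+/\rho$ grows at least linearly. This gives (M). $\square$

The definition of natural quasiconvexity in [16] involves an unspecified coefficient. Under our assumptions it can be given by a formula that does not depend on the mapping.

**Corollary 3.6** *Let $\mathcal C$ and $\rho$ be as in Theorem 3.1. Let $P$ be a closed convex cone in a locally convex space $Y$, with positive polar cone $P^*$. Suppose that $G:K\to Y$ satisfies $\langle p^*,G(\cdot)\rangle\in\mathcal C$ for all $p^*\in P^*$. Then*
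$$G(x_\theta)\in(1-\tau)G(x_0)+\tau G(x_1)-P,\qquad \tau=\frac{\int_0^\theta\rho(x_s)^{-2}ds}{\int_0^1\rho(x_s)^{-2}ds}.$$

**Proof.** Combine Proposition 2.2(a) with the bipolar theorem. $\square$

**Remark 3.7** Condition (M) was used only for the left inequality in (9), which served to make certain derivatives positive. It may therefore be replaced by the constraint qualification $D^+g_\ell(x;z-x)>0$ whenever $\ell(x)=0<\ell(z)$.

Condition (M) cannot simply be dropped, as the following example shows.

**Example 3.8** Let $K=\{x\in\mathbb R^n:|x|<\frac14\}$. Here $x_1$ is the first coordinate, and primes denote derivatives along a line with unit direction $v$. A $C^2$ function $f$ is convex in the parameter $\int e^{-2\phi}ds$ exactly when $f''+2\phi'f'\ge0$.

For $\phi(x)=\alpha x_1-\frac12|x|^2$ with $0\le\alpha\le\frac14$, we have $|\phi'|\le\frac12$ and $(e^\phi)''\le-\frac34e^\phi$. If $q=\ell e^{-\phi}$, the identity $(qe^\phi)''=0$ gives
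$$q''+2\phi'q'\ge\tfrac34\,q\qquad\text{wherever } q\ge0. \tag{10}$$

Let $\mathcal C$ consist of the functions that are convex on every line in the parameter $\int e^{-x_1/2}ds$. It satisfies (A), by [5]. Take $\alpha=\frac14$ and $g_\ell=(q_+)^2$. Since $v_1/4=\phi'+\langle x,v\rangle$, wherever $q>0$ we have
$$g_\ell''+\tfrac{v_1}{2}g_\ell'\ \ge\ 2q'^2+\tfrac32q^2-q|q'|\ \ge\ 0 .$$
Elsewhere $g_\ell$ vanishes, and it is $C^1$. So $g_\ell\in\mathcal C$, and (R) holds.

However, $\mathcal C$ contains both functions $\pm e^{-x_1/2}$. If $\mathcal C\subseteq\mathcal C_\rho$, then $\rho$ is a multiple of $e^{x_1/4}$ on the first axis, and so it is not concave.

## 4 The role of the dimension

We first record what holds on each line separately. Part (a) below needs no multiplier assumption. It is related to the pairwise criterion of [12], and to the weights used in [6] to construct convex loss functions for finitely many outcomes.

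**Theorem 4.1** *Let $\mathcal C$ be a set of continuous functions satisfying (A) and (R), and let $J\ne\emptyset$ be the intersection of $K$ with a line.*

*(a) There is a continuous strictly increasing function $t$ on $J$ such that every member of $\mathcal C$ is a convex function of $t$.*

*(b) If $\dim X\ge2$ and (M) holds, one may take $t=\int\rho_J^{-2}ds$ with $\rho_J$ positive and concave on $J$.*

**Proof.** (a): Identify $J$ with an open interval. For $f\in\mathcal C$ let $U_f$ be the set of $s$ such that $f(s')<f(s)$ for some $s'<s$. Define $D_f$ in the same way with $s'>s$. By quasiconvexity, $D_f$ and $U_f$ are disjoint open intervals, possibly empty, at the left and right ends of $J$. The remaining points minimize $f$ on $J$. By (R), the sets $U_f$ cover $J$, and so do the sets $D_f$.

The function $f$ is strictly increasing on $U_f$. Otherwise $f(c)=f(d)$ for some $c<d$ in $U_f$. Choosing $h\in\mathcal C$ with $h(c)>h(d)$, we would find that $f+\varepsilon h$ is not quasiconvex for small $\varepsilon>0$. Similarly, $f$ is strictly decreasing on $D_f$.

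On $U_g\cap D_h$, the function $g$ is a convex function of $-h$. To see this, apply (Q) to $g+\lambda h$, with $\lambda$ the slope of a chord. In terms of Stieltjes measures,
$$dg=e^{a_{g,h}}(-dh),\qquad a_{g,h}\ \text{nondecreasing}.$$
Put $m_{g,h}=da_{g,h}\ge0$. On $U_g\cap D_h\cap D_k$, the function $a_{g,k}-a_{g,h}$ is the logarithm of the density $dh/dk$. Hence $m_{g,k}-m_{g,h}$ does not depend on $g$, and it defines a signed measure $\delta_{h,k}$ on $D_h\cap D_k$.

Let $n_h$ be the largest nonnegative Radon measure on $D_h$ satisfying $n_h\le m_{g,h}$ on $U_g\cap D_h$ for every $g$. It exists because the measures with this property are closed under maxima and locally bounded above. Maximality, applied to $h$ and to $k$, gives $n_k=n_h+\delta_{h,k}$ on $D_h\cap D_k$.

Let $b_h$ be a primitive of $n_h$. By the last identity, the measures $e^{b_h}(-dh)$ agree up to constant factors on the nested intervals $D_h$. After adjusting the primitives, they define one nonatomic measure $dt$ with full support on $J$. Now $dh/dt=-e^{-b_h}$ is nondecreasing on $D_h$, and $dg/dt=e^{a_{g,h}-b_h}$ is nondecreasing on $U_g\cap D_h$.

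So each $f\in\mathcal C$, as a function of $t$, is convex and decreasing on $D_f$, convex and increasing on $U_f$, and constant in between. Being continuous, it is convex.

(b): Exhaust $J$ by cells, normalize their weights at a common point, and pass to a diagonal subsequence as in Proposition 3.5(a). $\square$

In the plane, the weights $\rho_J$ need not come from a single function.

**Example 4.2** Let $K=\{x\in\mathbb R^2:|x|<\frac14\}$. For a unit vector $v$ put
$$\phi_v(x)=\tfrac14v_2^2\,x_1-\tfrac12|x|^2,\qquad \rho_v=e^{\phi_v}.$$
As in Example 3.8, $\rho_v$ is concave, and $\frac12<\rho_v<\frac43$. Let $\mathcal C$ consist of the functions that are $\rho_v$-convex on every line of direction $v$, for every $v$. This class satisfies (A).

Let $\ell\in\mathcal L$, normalized by $|\nabla\ell|=1$, and let $e$ be a unit vector along its zero line. Put $q=\ell/\rho_e$, so that $|q|<1$. Along a line of direction $v$, the number $|\ell'|$ is the absolute value of the sine of the angle between $v$ and $e$. Therefore $|v_2^2-e_2^2|\le|\ell'|$. Wherever $q\ge0$, it follows that
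$$|\phi_v'-\phi_e'|\le\tfrac14|\ell'|=\tfrac14\rho_e\,|q'+q\phi_e'|\le\tfrac13\big(|q'|+\tfrac12q\big).$$
For $g=\exp(q)-1$, inequality (10) now gives, wherever $q\ge0$,
$$\exp(-q)\,(g''+2\phi_v'g')\ \ge\ \tfrac34q+q'^2-\tfrac23\big(|q'|+\tfrac12q\big)|q'|\ \ge\ \tfrac34q^2+\tfrac13q'^2-\tfrac13q|q'|\ \ge\ 0 .$$
Hence $g_\ell=g_+$ belongs to $\mathcal C$. It grows linearly away from the zero line, so (R) and (M) hold.

Suppose that $\mathcal C\subseteq\mathcal C_\rho$. Lemma 3.4, applied to the functions $g_\ell$, shows that $\rho/\rho_v$ is constant on each line of direction $v$. Then $\log\rho+\frac12|x|^2$ is constant on horizontal and on vertical lines, and hence on $K$. But on a diagonal it equals $x_1/8$ plus a constant, a contradiction.

**Theorem 4.3** *The following assertions are equivalent:*

*(a) for every nonempty open convex $K\subseteq X$, every set of continuous functions on $K$ satisfying (A), (R) and (M) is contained in some $\mathcal C_\rho$;*

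*(b) $\dim X\ge3$.*

**Proof.** By Theorem 3.1 and Example 4.2, only $X=\mathbb R$ remains. There, the convex functions of $e^s$ satisfy (A), (R) and (M), with $g_\ell$ of the form $\pm(e^s-e^{s_0})$. They include the nonconvex function $-e^s$, while every positive concave function on $\mathbb R$ is constant. $\square$

We do not determine which families $(\rho_J)$ occur in the plane.

## 5 Applications

### 5.1 Characterizing the zero duality gap under fractional constraints

Fix a positive concave function $\rho$ on $K$, and consider
$$\mu=\inf\{f(x):\ x\in D,\ \ h_i(x)/\rho(x)\le b_i,\ i=1,\dots,m\}, \tag{11}$$
where $D\subseteq K$ is convex and the $h_i\ge0$ are convex on $K$. Slater's condition means that some point of $D$ satisfies all the constraints strictly. Strong duality means that
$$\mu=\max_{\lambda\in\mathbb R^m_+}\ \inf_D\Big(f+\sum_i\lambda_i(h_i/\rho-b_i)\Big).$$

**Theorem 5.1** *Let $\dim X\ge3$ and let $f$ be continuous on $K$. The following assertions are equivalent:*

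*(a) $f$ is $\rho$-convex;*

*(b) strong duality holds for every problem (11) satisfying Slater's condition;*

*(c) it holds for every such problem in which $D$ is a closed segment, $m=1$ and $h_1=\ell_+$ with $\ell\in\mathcal L$.*

**Proof.** (a) $\Rightarrow$ (b): The case $\mu=-\infty$ is trivial. Put $G=(f-\mu,\ h_1/\rho-b_1,\dots,h_m/\rho-b_m)$. Its components are convex in a common parameter on each segment, so $G(D)+\mathbb R^{m+1}_+$ is convex. Separate this set from the open negative orthant. By Slater's condition, the coefficient of $f-\mu$ is positive.

(b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a): Let $g=\ell_+/\rho$, and suppose that (1) fails on a segment $D$. If $g\ge b$ on $D$, then (2) holds. Otherwise apply (c) with right-hand side $b'<b$ close to $b$. This gives $\lambda\ge0$ with $f-a+\lambda(g-b')\ge0$ on $D$. Normalizing $(1,\lambda)$ and letting $b'\uparrow b$ gives (2).

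Thus $\{\ell_+/\rho:\ell\in\mathcal L\}\cup\{f\}$ satisfies (A), and Theorem 3.1(b) applies. $\square$

### 5.2 Characterizing the Charnes–Cooper transformation

If linear constraints can be written so that Slater's condition holds, then (M) is automatic and only the transformation of [1] remains.

**Theorem 5.2** *Let $\dim X\ge3$, and let $\mathcal C$ be a set of continuous functions satisfying (A). Assume that for every $\ell\in\mathcal L$ there is $g_\ell\in\mathcal C$ with $\{g_\ell<0\}=K\cap\{\ell<0\}$.*

*Then there is a positive affine function $\rho$ on $K$ such that $\rho f$ is convex for every $f\in\mathcal C$. With the origin placed in $K$, the substitution $y=x/\rho(x)$ maps $K$ bijectively onto a convex set and makes every member of $\mathcal C$ convex.*

**Proof.** The class separates points, so (Q) holds. By continuity, $g_\ell=0$ where $\ell=0$.

Let $\ell(x)=0<\ell(z)$ and $f\in\mathcal C$. Extend $[x,z]$ beyond $x$ to a point $x'\in K$. Since $g_\ell(x')<0$, there is $\lambda\ge0$ with $f(x')+\lambda g_\ell(x')<f(x)$. Quasiconvexity gives $f+\lambda g_\ell\ge f(x)$ on $[x,z]$. Choosing $f$ with $f(z)<0\le f(x)$ shows that $g_\ell(z)>0$. Hence (R) and (M) hold, and $\mathcal C\subseteq\mathcal C_\rho$ for some $\rho$.

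Given an open segment $I\subseteq K$, choose $\ell\in\mathcal L$ vanishing on $I$ and a direction $\nu$ along which $\ell$ decreases. Starting from $x\in I$ in this direction, $g_\ell$ is convex in $t$ and becomes negative. So $g_\ell'(x;\nu)<0$, and $\rho$ is affine on $I$ by Lemma 3.4. Thus $\rho$ is affine, and $\rho f$ is convex by Proposition 2.2(c).

Finally, write $\rho=\rho(0)+a$ with $a$ linear. The substitution has the inverse $x=\rho(0)y/(1-a(y))$. With $\tau=\theta\rho(x_1)/\rho(x_\theta)$, we have
$$y(x_\theta)=(1-\tau)y(x_0)+\tau y(x_1),\qquad f(x_\theta)\le(1-\tau)f(x_0)+\tau f(x_1).$$
This proves the last statement. $\square$

### 5.3 Characterizing quasiconvex sums with an additional variable

Debreu and Koopmans [4] proved that if $f(x)+g(y)$ is quasiconvex on a product of finite-dimensional open convex sets, and neither term is constant, then at least one term is convex. In the next result the added term may also depend on $x$. There is no restriction on the dimension, and (R) is not needed.

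**Theorem 5.3** *For a set $\mathcal F$ of continuous functions on $K$, the following assertions are equivalent:*

*(a) $\mathcal F\subseteq\mathcal C_\rho$ for some positive concave $\rho$;*

*(b) there is a quasiconvex $g\ge0$ on $K\times\mathbb R$ such that $g(\cdot,0)=0$, the number $\limsup_{y\downarrow0}g(x^*,y)/y$ is positive and finite for some $x^*\in K$, and $f(x)+\lambda g(x,y)$ is quasiconvex for all $f\in\mathcal F$ and $\lambda>0$.*

**Proof.** For (b) $\Rightarrow$ (a), apply Lemma 3.3 in $X\times\mathbb R$, with $T=K\times\{0\}$ and $\nu=(0,1)$.

For the converse, take $g(x,y)=|y|/\rho(x)$. The strict sublevel sets of $f+\lambda g$ are the sets $\{(x,y):\lambda|y|<(u-f(x))\rho(x)\}$, which are convex by (3). The case $f=0$ shows that $g$ itself is quasiconvex. $\square$

## References

[1] Charnes A. and Cooper W.W. (1962), Programming with linear fractional functionals, *Naval Research Logistics Quarterly*, 9, 181–186.

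[2] Crouzeix J.-P. (1977), *Contributions à l'étude des fonctions quasiconvexes*, Thèse, Université de Clermont-Ferrand II.

[3] Crouzeix J.-P. and Lindberg P.O. (1986), Additively decomposed quasiconvex functions, *Mathematical Programming*, 35, 42–57.

[4] Debreu G. and Koopmans T.C. (1982), Additively decomposed quasiconvex functions, *Mathematical Programming*, 24, 1–38.

[5] Fan K., Glicksberg I. and Hoffman A.J. (1957), Systems of inequalities involving convex functions, *Proceedings of the American Mathematical Society*, 8, 617–622.

[6] Finocchiaro J. and Frongillo R. (2018), Convex elicitation of continuous properties, *Advances in Neural Information Processing Systems*, 31.

[7] Flores-Bazán F., García Y. and Hadjisavvas N. (2021), Characterizing quasiconvexity of the pointwise infimum of a family of arbitrary translations of quasiconvex functions, with applications to sums and quasiconvex optimization, *Mathematical Programming*, 189, 315–337.

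[8] Flores-Bazán F., Hadjisavvas N. and Vera C. (2007), An optimal alternative theorem and applications to mathematical programming, *J. of Global Optimization*, 37, 229–243.

[9] Jeyakumar V., Oettli W. and Natividad M. (1993), A solvability theorem for a class of quasiconvex mappings with applications to optimization, *J. of Mathematical Analysis and Applications*, 179, 537–546.

[10] Morse A.P. (1954), Dini derivatives of continuous functions, *Proceedings of the American Mathematical Society*, 5, 126–130.

[11] Nomizu K. and Sasaki T. (1994), *Affine Differential Geometry*, Cambridge University Press.

[12] Quah J.K.-H. and Strulovici B. (2012), Aggregating the single crossing property, *Econometrica*, 80, 2333–2348.

[13] Rockafellar R.T. (1970), *Convex Analysis*, Princeton University Press.

[14] Ruiz Galán M. (2016), A theorem of the alternative with an arbitrary number of inequalities and quadratic programming, arXiv:1610.00888.

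[15] Schaible S. (1974), Parameter-free convex equivalent and dual programs of fractional programming problems, *Zeitschrift für Operations Research*, 18, 187–196.

[16] Tanaka T. (1994), Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions, *J. of Optimization Theory and Applications*, 81, 355–377.
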